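# THE SHARP ORDER OF DISCRETE APPROXIMATION FOR SYSTEMS OF CONVEX DIFFERENTIAL INEQUALITIES WITH UNBOUNDED DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the accuracy of the forward difference method used by Mahmudov and Demir Saglam for problems with second order differential inequalities. We assume that the inequalities are convex and autonomous, admit a strictly feasible arc, and bound the state. The cost is an integral with a locally Lipschitz integrand, convex in the state. Nothing is assumed about the growth of the derivatives. We prove that the error in the optimal value is $O(\delta^{3/5})$, where $\delta$ is the step. For every positive function that is $o(\delta^{3/5})$, we construct a problem of this class in $\mathbb R^7$, with a smooth minimizer, whose error exceeds that function along a sequence of steps. For inequalities of any order that bound the state and all but its $d\ge1$ highest derivatives, the sharp order in the same sense is $(d+1)/(2d+1)$.

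**Key words:** Differential inequality, Discrete approximation, Slater condition, Order of convergence, Lower bound.

## 1. Introduction and Needed Facts

In this paper we determine how accurately a convex problem with differential inequality constraints is represented by its finite difference analogue. Such analogues serve both for computing optimal values and for finding optimality conditions. A system of inequalities may leave velocities and accelerations unbounded, and this places it outside the usual error analysis.

In the paper [9], Mahmudov and Demir Saglam replace the constraints $W_k(x,x',x'')\le0$ by $W_k(x,\Delta x,\Delta^2x)\le0$ and derive optimality conditions for the resulting problem. A formal limit suggests sufficient conditions for the continuous problem, which they then verify directly. Whether the discrete optimal values converge, and how fast, is not studied there.

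For Lipschitz differential inclusions with compact convex values, the Euler scheme has order one [4]. In the paper [1] this is extended to state constraints that are suitably compatible with the dynamics. In the works [2, 5], order one is obtained for state-constrained control problems under independence and second order conditions. In the paper [11], convergence of an inflated scheme is proved without compatibility assumptions, and the question is raised of which weaker conditions still give a rate. In all these works the relevant velocities are bounded.

We consider convex autonomous inequalities of order $r$ with a strictly feasible arc and a convex, locally Lipschitz running cost. The inequalities are required to bound only $x,x',\dots,x^{(r-d)}$, where $1\le d\le r$. Theorem 4.1 shows that the error in the optimal value is $O(\delta^{(d+1)/(2d+1)})$. Theorem 5.1 shows that no bound of smaller order holds throughout this class, even with a constant depending on the problem. For the second order scheme of [9], the sharp order is therefore **3/5** when the state is bounded, and **2/3** when the velocity is bounded as well. To the best of our knowledge, both the estimates and the examples are new.

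Several ingredients are known. Restoring feasibility by a convex combination with a Slater point is standard in error analysis; see, for example, [10]. Poisson and gamma averages are classical links between differences and derivatives [3], [6, Ch. VII], and the Euler method with exponential random steps is studied in [8]. The growth of Euler iterates of a rotation is used in [11, Example 5] to produce infeasibility. What is added here is a selective use of random steps, only where the derivatives are large, and a construction that converts the growth of fast rotations into a gain in cost.

In Section 2 the problems are stated. In Section 3 they are reduced to one linear system. In Section 4 the error estimate is proved, and in Section 5 it is shown to be sharp.

For functions and sequences whose support is bounded below, put
$$\mathcal Ig(t)=\int_{-\infty}^tg,\qquad \Delta g_j=\frac{g_{j+1}-g_j}{\delta},\qquad (\mathcal Sg)_j=\delta\sum_{i<j}g_i .$$
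Then $\mathcal S\Delta g=g$ and
$$(\mathcal S^dg)_K=\delta^d\sum_{j\le K-d}\binom{K-1-j}{d-1}g_j.\tag{1}$$

**Fact 1.1** [7] A real rational matrix that is bounded as $\lambda\to+\infty$ can be written as $Q+R(\lambda I-A)^{-1}B$ with constant matrices $A,B,Q,R$.

**Fact 1.2** If a closed convex set contains no line, there are a vector $\ell$ and a number $C$ such that $|z|\le C+\langle\ell,z\rangle$ on this set.

Indeed, its recession cone is closed and pointed, so some $\ell$ satisfies $\langle\ell,e\rangle\ge2$ for all unit recession directions $e$. If $|z|-\langle\ell,z\rangle$ were unbounded above, a limit of vectors $z/|z|$ would contradict this.

**Fact 1.3** If a closed convex set $F$ contains the ball of radius $\rho$ about $\bar z$, and $\operatorname{dist}(z,F)\le e\le\rho$, then $z+(e/\rho)(\bar z-z)\in F$.

## 2. Problem Statement

Let $W_k$, $k\in I$, be finitely many real-valued convex functions of $z=(z^0,\dots,z^r)\in(\mathbb R^n)^{r+1}$, and let $F=\{z:W_k(z)\le0,\ k\in I\}$. Let $f:\mathbb R^n\times[0,1]\to\mathbb R$ be locally Lipschitz, and convex in its first argument. Write
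$$[x](t)=(x(t),\dots,x^{(r)}(t)),\qquad [x]_j=(x_j,\dots,\Delta^rx_j).$$
The continuous problem, posed for $x\in W^{r,1}([0,1];\mathbb R^n)$, is
$$\text{(PC)}\qquad\begin{gathered}\text{minimize } J[x]=\int_0^1f(x(t),t)\,dt,\\ [x](t)\in F\ \text{ a.e.},\qquad x^{(i)}(0)=\upsilon_i,\quad 0\le i<r.\end{gathered}$$
For $\delta=1/N$, the discrete-approximation problem is
$$\text{(PDA)}\qquad\begin{gathered}\text{minimize } J_\delta[x]=\delta\sum_{j=r}^{N-r}f(x_j,j\delta),\\ [x]_j\in F,\quad 0\le j\le N-r,\qquad \Delta^ix_0=\upsilon_i,\quad 0\le i<r.\end{gathered}$$
Their infima are denoted by $V$ and $V_\delta$. For $r=2$, (PDA) is problem (20) of [9] without the terminal cost. That cost is discussed in Remark 4.1 and Example 5.1.

**Condition $H_1$** Some $\bar x\in C^r[0,1]$ satisfies the initial conditions and $W_k([\bar x](t))<0$ for all $k\in I$, $t\in[0,1]$.

**Condition $H_2(d)$** The components $z^0,\dots,z^{r-d}$ are bounded on $F$. Here $1\le d\le r$.

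Throughout,
$$\alpha=\frac{d+1}{2d+1}.$$
In Sections 3 and 4 both conditions are assumed and $\delta$ is small. The letter $C$ denotes constants that depend only on the problem.

Approximating $\bar x^{(r)}$ uniformly, we may take $\bar x$ to be a polynomial. Put $\bar z(t)=[\bar x](t^+)$ for $t\le1$, where $t^+=\max(t,0)$. This function is Lipschitz. Define $\bar x^\delta$ by the discrete initial conditions and $\Delta^r\bar x^\delta_j=\bar x^{(r)}(j\delta)$. Then $[\bar x^\delta]_j=\bar z(j\delta)+O(\delta)$. Hence $F$ contains the balls of a fixed radius $\rho>0$ about all the points $\bar z(t)$ and $[\bar x^\delta]_j$.

## 3. Equivalent Linear System and Restoration of Feasibility

Let $L$ be the subspace of directions of lines contained in $F$, and let $\pi$ be the orthogonal projection onto $L^\perp$. Then $F+L=F$, and $(\pi z)^0=z^0$ by $H_2(d)$. Fact 1.2, applied to $F\cap L^\perp$, gives
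$$|\pi z|\le C+\langle\ell,z\rangle,\qquad z\in F.\tag{2}$$
Consider the matrices
$$P(\lambda)=\pi\,(I,\lambda I,\dots,\lambda^rI)^T,\qquad \Pi=P(P^TP)^{-1}P^T .$$
The first block of $P$ is the identity. Thus $\Pi$ is well defined, $\Pi P=P$, and $\Pi=P\Pi^0$, where $\Pi^0$ is the first block row of $\Pi$. For real $\lambda$, the matrix $\Pi(\lambda)$ is an orthogonal projection. By Fact 1.1,
$$\Pi(\lambda)=Q+R(\lambda I-A)^{-1}B.$$

Every nonzero polynomial in $d/dt$ acts bijectively on distributions with support bounded below. The same holds for $\Delta$ and sequences with support bounded below. Consequently, these identities remain valid when $\lambda$ is replaced by $d/dt$ or by $\Delta$. Introduce the linear space
$$\mathcal M=\{(w,\xi,v):\ w=Qw+R\xi,\ \ v=A\xi+Bw\}.$$

**Proposition 3.1**

(a) To each feasible $x$ of (PC) there corresponds an $\mathcal M$-valued function $(w,\xi,v)$, vanishing for $t<0$, with $\xi=\mathcal Iv$. It satisfies $w^0=x-\bar x$ on $[0,1]$, $\bar z+w\in F$ for a.e. $t\le1$, and
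$$\int_0^1(1-t)^{d-1}|v|\,dt\le C.\tag{3}$$

(b) To each feasible $x$ of (PDA) there corresponds an $\mathcal M$-valued sequence $(w,\xi,v)$, vanishing for $j<0$, with $\xi=\mathcal Sv$. It satisfies $w_j^0=x_j-\bar x^\delta_j$ for $0\le j\le N$, $\operatorname{dist}(\bar z(j\delta)+w_j,F)\le C\delta$ for $j\le N-r$, and
$$\delta\sum_{j=0}^{N-2r}(1-j\delta)^{d-1}|v_j|\le C.\tag{4}$$

*Proof.* (a) Extend $u=x-\bar x$ by zero to the left and in $W^{r,1}_{\rm loc}$ to the right. Put $w=\pi[u]=P(d/dt)u$. Let $\xi$ vanish for $t\le0$ and solve $\xi'=A\xi+Bw$, and put $v=\xi'$. The identity $\Pi P=P$ gives $w=Qw+R\xi$. Since $[u]-w\in L$, we have $\bar z+w\in F$.

By (2), $|w|\le C+\langle\ell,[u]\rangle$ on $[0,1]$. Integrate this inequality $d$ times. For $i\le r$, the function $\mathcal I^du^{(i)}$ equals $u^{(i-d)}$ or $\mathcal I^{d-i}u$, so it is bounded by $H_2(d)$. Therefore $\int_0^1(1-t)^{d-1}|w|\le C$. As $|\xi(t)|\le C\int_0^t|w|$, we also have $(1-t)^{d-1}|\xi(t)|\le C$, and (3) follows.

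(b) Extend $u=x-\bar x^\delta$ by zero. Since $u_0=\dots=u_{r-1}=0$, we have $[u]_j=0$ for $j<0$. Repeat the argument with $\Delta$ and $\mathcal S$, using (1) at $K=N-r$. For $j\le N-2r$, the binomial coefficient in (1) is at least $(N-j)^{d-1}/C$. This gives (4). □

**Proposition 3.2** Let $\delta\le e$, with $e$ sufficiently small.

(a) Let $(\tilde w,\tilde\xi,\tilde v):(-\infty,1]\to\mathcal M$ be smooth and vanish for $t\le0$. Suppose that on $[0,1]$
$$|\tilde\xi-\mathcal I\tilde v|\le e,\qquad \operatorname{dist}(\bar z+\tilde w,F)\le e.$$
Then (PC) has a feasible $\hat x$ with $|\hat x-\bar x-\tilde w^0|\le Ce$.

(b) Let $(\tilde w_j,\tilde\xi_j,\tilde v_j)\in\mathcal M$ vanish for $j<r$. Suppose that for $0\le j\le N-r$
$$|\tilde\xi_j-(\mathcal S\tilde v)_j|\le e,\qquad \operatorname{dist}(\bar z(j\delta)+\tilde w_j,F)\le e.$$
Then (PDA) has a feasible $\hat x$ with $|\hat x_j-\bar x(j\delta)-\tilde w_j^0|\le Ce$ for these $j$.

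*Proof.* (a) Extend $\tilde w$ smoothly, and let $\hat\xi'=A\hat\xi+B\tilde w$, $\hat\xi(0)=0$. On $[0,1]$,
$$\hat\xi-\tilde\xi=\mathcal IA(\hat\xi-\tilde\xi)+(\mathcal I\tilde v-\tilde\xi),$$
so Gronwall's inequality gives $|\hat\xi-\tilde\xi|\le Ce$. Hence
$$\hat w:=\Pi(d/dt)\tilde w=Q\tilde w+R\hat\xi=\tilde w+O(e).$$
The function $\hat u=\hat w^0$ is smooth and vanishes for $t\le0$. Moreover, $\pi[\hat u]=\hat w$, because $\Pi=P\Pi^0$. Thus $\operatorname{dist}([\bar x+\hat u],F)\le Ce$, and in particular $|\hat u|\le C$. By Fact 1.3, the arc $\hat x=\bar x+(1-Ce/\rho)\hat u$ has the required properties.

(b) The proof is the same with $\Delta,\mathcal S,\bar x^\delta$. Here $\hat u_j=0$ for $j<r$, so the initial conditions are preserved. □

## 4. Random Steps and Error Estimate for the Discrete-Approximation Problem

In this section $\varepsilon=\delta^\alpha$. We shall average a trajectory over a random change of time. An exponentially distributed step converts differences into derivatives exactly, but it displaces the time. A step of length $\delta$ causes no displacement, but makes an error proportional to $|v|$. The next lemma balances the two effects.

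Steps $\theta_0,\theta_1,\dots$ are chosen successively. Depending on the past, each is declared either *fixed*, that is equal to $\delta$, or *exponential* with conditional mean $\delta$. The step $\theta_\nu$ carries a label $i_\nu$, defined by one of two rules:

* (F) $i_\nu=\nu$;
* (B) $i_\nu=\lceil t_\nu/\delta\rceil$, where $t_\nu=t_0-\theta_0-\dots-\theta_{\nu-1}$ and $t_0$ is given.

**Lemma 4.1** Let $m_i\ge0$ vanish unless $0\le i<N$, and let $\delta\sum_i(1-i\delta)^{d-1}m_i\le C_0$. Under either rule, the steps can be chosen so that
$$\theta_0+\dots+\theta_{\nu-1}\ge\nu\delta-C_1\varepsilon\quad\text{for all $\nu$ and all outcomes},\tag{5}$$
$$\delta\,\mathbb E\sup\{m_{i_\nu}:\theta_\nu\text{ is fixed}\}\le C_1\varepsilon.\tag{6}$$
The constant $C_1$ depends only on $C_0$ and $d$.

*Proof.* Put $M=\varepsilon/\delta$, so that $\delta M^{-1/d}=\varepsilon^2$. Say that $i$ has *level* $k\ge0$ if $2^kM<m_i\le2^{k+1}M$, and let $n_k$ be the number of such $i$. Separating the indices with $1-i\delta<s$, we get $\delta n_k\le s+C_0s^{1-d}/(2^kM)$ for every $s>0$. The choice $s=(2^kM)^{-1/d}$ gives
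$$\delta^2n_k\le C\varepsilon^22^{-k/d}.$$
Since $m_i\le C_0\delta^{-d}$, only levels $k\le C\log(1/\delta)$ occur. Set
$$l_k=4n_k+4(k+1),\qquad b_k=2\sqrt{l_k(k+1)}.$$

Initially all levels are *open*. A step is exponential exactly when its label belongs to an open level. The successive exponential steps of level $k$ are $\delta e_{k,1},\delta e_{k,2},\dots$, where all $e_{k,l}$ are independent standard exponential variables. Level $k$ is closed as soon as $l_k$ such steps have been made, or the sum of $1-e_{k,l}$ over these steps exceeds $b_k$.

This sum never exceeds $b_k+1$. Summing over the levels that occur,
$$\delta\sum_k(b_k+1)\le C\varepsilon\sum_{k\ge0}2^{-k/(2d)}\sqrt{k+1}+C\delta\log^2(1/\delta)\le C\varepsilon .$$
This proves (5).

For $a\ge0$ we have $\mathbb E\exp(a(1-e_{k,1}))=e^a/(1+a)\le e^{a^2/2}$. By Doob's maximal inequality, level $k$ is closed for the second reason with probability at most $\exp(-b_k^2/(2l_k))=e^{-2(k+1)}$.

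The first reason cannot occur under (F). Under (B), all steps with a given label, except the last one, have total length less than $\delta$. The first reason therefore implies $\sum_{l\le l_k}\min(e_{k,l},1)\le2n_k$. Since
$$\mathbb E\exp(-\min(e_{k,1},1))=\tfrac12(1+e^{-2})<e^{-1/2},$$
this event has probability at most $e^{2n_k-l_k/2}=e^{-2(k+1)}$.

A fixed step either has $m_{i_\nu}\le M$ or belongs to a closed level. Hence the expectation in (6) is at most $M+\sum_k2^{k+1}M\cdot2e^{-2(k+1)}\le CM$. □

**Theorem 4.1** Let the convex problem (PC) satisfy $H_1$ and $H_2(d)$. Then, for all sufficiently small $\delta$, the values $V$ and $V_\delta$ are finite and
$$|V_\delta-V|\le C\,\delta^{(d+1)/(2d+1)}.$$

*Proof.* Both problems are feasible and have bounded costs, so the values are finite. In each part below, $h=C_1\varepsilon+2r\delta$.

*From (PDA) to (PC).* Let $x$ be feasible for (PDA), and take $(w,\xi,v)$ from Proposition 3.1(b). Apply Lemma 4.1 with rule (F), where $m_j=|v_j|$ for $j\le N-2r$ and $m_j=0$ otherwise.

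Let $T_0$ be independent of the steps, with a smooth density supported in $[h,2h]$, and put $T_{j+1}=T_j+\theta_j$. Define $X(t)=j$ on $[T_j,T_{j+1})$ and $X(t)=-1$ for $t<T_0$. By (5), $T_j\ge(j+2r)\delta$. Thus $X(t)\le N-2r$ and $\delta X(t)\le t$ on $[0,1]$.

For any sequence $g$ vanishing at negative indices,
$$(\mathcal Sg)_{X(t)}-\int_0^tg_{X(\tau)}\,d\tau=\sum_{j\ge0}g_j\Big[\delta\mathbf 1_{\{T_{j+1}\le t\}}-\min(t,T_{j+1})+\min(t,T_j)\Big].$$
For an exponential step the bracket has conditional mean zero, because $\delta\,\mathbb P(\theta\le a)=\mathbb E\min(\theta,a)$ for $a\ge0$. For a fixed step it vanishes unless $X(t)=j$, and its modulus is at most $\delta$. Therefore, on $[0,1]$,
$$\Big|\mathbb E(\mathcal Sg)_{X(t)}-\int_0^t\mathbb Eg_{X(\tau)}\,d\tau\Big|\le\delta\,\mathbb E\sup\{|g_j|:\ j\le N-2r,\ \theta_j\text{ fixed}\},\tag{7}$$
where an empty supremum is zero. Taking $g_j=1$ for $j\ge0$ gives $\mathbb E|t-\delta X(t)|\le C\varepsilon$.

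Put $(\tilde w,\tilde\xi,\tilde v)(t)=\mathbb E(w,\xi,v)_{X(t)}$. This function takes values in $\mathcal M$ and vanishes for $t\le0$. It is smooth, being a convolution with the density of $T_0$. By (6) and (7), $|\tilde\xi-\mathcal I\tilde v|\le C\varepsilon$. Since the distance to $F$ is convex and $\bar z$ is Lipschitz, $\operatorname{dist}(\bar z+\tilde w,F)\le C\varepsilon$. Proposition 3.2(a) now gives a feasible arc with
$$\hat x(t)=\mathbb E\,x_{X(t)^+}+O(\varepsilon).\tag{8}$$
Take the bounded sequence $g_j=f(x_j,j\delta)$, $0\le j\le N-r$, extended by zero. Jensen's inequality and (7) yield
$$J[\hat x]\le\int_0^1\mathbb Eg_{X(t)}\,dt+C\varepsilon\le\mathbb E(\mathcal Sg)_{X(1)}+C\varepsilon\le J_\delta[x]+C\varepsilon .$$

*From (PC) to (PDA).* Let $x$ be feasible for (PC), and take $(w,\xi,v)$ from Proposition 3.1(a). Put $m_i=\delta^{-1}\int_{(i-2)\delta}^{i\delta}|v|$ for $i<N$, and $m_i=0$ otherwise. By (3), Lemma 4.1 applies. Use rule (B) with $t_0=1-h$, and write $\tau_j=t_{N-j}$ for $0\le j\le N$. Then
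$$\tau_j\le(j-2r)\delta,\qquad \mathbb E\tau_j=j\delta-h.$$

If the step from $\tau_{j+1}$ to $\tau_j$ is exponential, put $\sigma_j=\tau_j$. If it is fixed, choose $\sigma_j$ uniformly in $[\tau_j,\tau_{j+1}]$. The law of $\sigma_j$ has a bounded density, $\sigma_j<0$ for $j<r$, and $\mathbb E|\sigma_j-j\delta|\le h$. For every $g$ that is integrable on $[0,1]$ and constant for $t<0$,
$$\mathbb E\int_{\tau_j}^{\tau_{j+1}}g=\delta\,\mathbb Eg(\sigma_j).\tag{9}$$
For a fixed step this is immediate. For an exponential step, both conditional expectations equal $\int_0^\infty g(\tau_{j+1}-a)e^{-a/\delta}da$.

Put $(\tilde w_j,\tilde\xi_j,\tilde v_j)=\mathbb E(w,\xi,v)(\sigma_j)$. By (9), $(\mathcal S\tilde v)_j=\mathbb E\xi(\tau_j)$. The quantity $|\xi(\sigma_j)-\xi(\tau_j)|$ is zero for an exponential step, and at most $\delta m_i$ for a fixed step with label $i$. By (6), $|\tilde\xi-\mathcal S\tilde v|\le C\varepsilon$. As before, $\operatorname{dist}(\bar z(j\delta)+\tilde w_j,F)\le C\varepsilon$. Proposition 3.2(b) gives a feasible trajectory with
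$$\hat x_j=\mathbb E\,x(\sigma_j^+)+O(\varepsilon),\qquad 0\le j\le N-r.\tag{10}$$
With $g(t)=f(x(t^+),t^+)$, Jensen's inequality and (9) yield
$$J_\delta[\hat x]\le\mathbb E\int_{\tau_r}^{\tau_{N-r+1}}g+C\varepsilon\le J[x]+C\varepsilon .$$
The constants do not depend on $x$, so taking infima completes the proof. □

**Remark 4.1** If $d<r$, the velocities are bounded. Then (8) and (10) give $\hat x(1)=x_{N-r+1}+O(\varepsilon)$ and $\hat x_{N-r+1}=x(1)+O(\varepsilon)$, respectively. In this case the theorem remains true when a locally Lipschitz term $q(x(1))$ is added to $J$ and $q(x_{N-r+1})$ is added to $J_\delta$. For $r=2$, $d=1$, this covers the Bolza functional of [9].

## 5. Sharpness of the Order of Approximation

Fix $1\le d\le r$ and a positive function $\eta$ with $\eta(\delta)\to0$ as $\delta\to0$. The auxiliary symbols of Sections 3 and 4 are now free for reuse. We write $s=1-t$ for the remaining time and $\mathbf i$ for the imaginary unit.

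The idea is as follows. One variable is a clock that must not run out before $t=1$, and the cost rewards setting it ahead. A complex variable rotates with frequency $\omega_k$ during a late period of length about $s_k$. Its modulus is capped at the start of that period, and the clock may be slowed at the end if the modulus then exceeds the cap. An exact rotation preserves the modulus, whereas forward differences multiply it by about $\exp(\delta\omega_k^2s_k/2)$. When $\delta\omega_k^2s_k$ is a large enough constant, a discrete trajectory gains time of order $1/\omega_k$. Two further clocks allow one convex set to carry this mechanism for all $k$.

Let $a>0$ be smooth, decreasing and logarithmically convex on $(0,\infty)$, with $a(0+)=\infty$. Put $\kappa=-a'/a$, $Y(\sigma)=\int_\sigma^1a$, and
$$G(s,\sigma)=\frac{a(\sigma)-a(s)-\kappa(s)\int_\sigma^sa}{a(s)}=\frac1{a(s)}\int_\sigma^s(\kappa(\tau)-\kappa(s))a(\tau)\,d\tau.\tag{11}$$
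Since $\kappa$ is nonincreasing, $G\ge0$, and $G(s,\sigma)$ does not decrease as $\sigma$ moves away from $s$.

For a sequence $s_k\downarrow0$, $k\ge1$, define
$$a_1(\sigma)=\sigma^{-1/2},\qquad a_2(\sigma)=\sigma^{-1/2}+\sum_k2^{-k}s_k^{-d}e^{-\sigma/s_k},$$
$$\frac1{a_3(\sigma)}=\sigma^{1/2}+\sum_k2^{-k}\big(1-e^{-\sigma/s_k}\big).$$
These functions have the listed properties, since $a_2$ is a sum of logarithmically convex functions and $1/a_3$ is concave. Denote the associated functions by $\kappa_i,Y_i,G_i$. In particular,
$$G_1(s,\sigma)=\sqrt{s/\sigma}+\sqrt{\sigma/s}-2 .$$

Given also numbers $\Lambda_k$, put
$$\varepsilon_k=\Lambda_k^2s_k^{d+1},\qquad A_k=\Lambda_ks_k,\qquad \omega_k=\frac1{20\varepsilon_k},$$
$$N_k=\lfloor\omega_k^2s_k/16\rfloor,\qquad \delta_k=1/N_k,\qquad I_k=[\varepsilon_k/8,\,4s_k].$$
Choose smooth functions $0\le\chi_k\le1$, equal to $1$ on $[\varepsilon_k/4,2s_k]$, supported in $[\varepsilon_k/8,3s_k]$, with $|\chi_k'|\le9/\varepsilon_k$. Set
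$$Z_k(\sigma)=A_k\chi_k(\sigma)e^{-\mathbf i\omega_k\sigma},\qquad e_k=\delta_k\sum_{l<k}\|Z_l''\|_\infty .$$

**Lemma 5.1** The numbers $s_k\le1/20$ and $\Lambda_k\ge2^k$ can be chosen so that:

(i) $A_k\le1$, $\ \varepsilon_k\le s_k/10$, $\ \delta_k\le\varepsilon_k/(10k)$ and $s_{k+1}\le\delta_k/5$. In particular, the intervals $I_k$ are disjoint.

(ii) $e_k\le\varepsilon_k/k$ and $\varepsilon_k\ge k\,\eta(\delta_k)\delta_k^\alpha$.

(iii) For $s\in[\varepsilon_l,s_l]$ and $\tau\in I_\nu$,
$$G_2(s,\tau)\ge\frac{A_\nu}{A_l\varepsilon_\nu}\quad\text{if }\nu>l,\qquad G_3(s,\tau)\ge\frac{A_\nu}{A_l}\quad\text{if }\nu<l.$$

*Proof.* Take $\Lambda_1=2$. Suppose that $k\ge2$ and that the parameters with smaller indices are fixed. We claim that there is $c_k>0$ such that, for all small $s_k$ and regardless of the later choices,
$$\begin{aligned}G_2(s,\tau)&\ge c_ks_k^{-d}&&\text{for }\ \varepsilon_{k-1}\le s\le1,\ \ \tau\le4s_k,\\ G_3(s,\tau)&\ge c_k/s_k&&\text{for }\ s\le s_k,\ \ \varepsilon_{k-1}/8\le\tau\le1.\end{aligned}$$

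On $(0,1]$ we have $1\le a_2\le C\sigma^{-d}$ and $|a_2'|\le C\sigma^{-d-1}$, with $C$ depending only on $d$. So in the first line $a_2(s)$ and $\kappa_2(s)$ are bounded in terms of $\varepsilon_{k-1}$. Also $a_2(4s_k)\ge2^{-k}e^{-4}s_k^{-d}$, while $\int_{4s_k}^1a_2=o(s_k^{-d})$. Formula (11) gives the first line at $\tau=4s_k$, and monotonicity gives it for smaller $\tau$.

For the second line, $a_3\ge1/2$ on $(0,1]$, and $\kappa_3/a_3=(1/a_3)'\ge2^{-k}/(es_k)$ on $(0,s_k]$. Hence
$$G_3(s,\tau)\ge-1+\frac{2^{-k}(\tau-s)}{2es_k},$$
which proves the claim.

Now fix $\Lambda_k\ge2^k$ with $c_k\Lambda_k\ge A_l+1/A_l$ for all $l<k$. Since $A_k/\varepsilon_k=s_k^{-d}/\Lambda_k$, the claim gives (iii) whenever the larger of the two indices is $k$.

Finally, for any $k\ge1$, keep $\Lambda_k$ fixed and let $s_k\to0$. Then $\delta_k\sim6400\Lambda_k^4s_k^{2d+1}$. Thus $A_k$, $\varepsilon_k/s_k$ and $\delta_k/\varepsilon_k$ tend to zero, whereas $\varepsilon_k/\delta_k^\alpha$ has a positive limit. A sufficiently small $s_k$ meets all the requirements. □

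Put $\beta=10^{-3}$ and $\gamma=10^{-4}$. Let $b_k$ be the continuous function that vanishes outside $[\varepsilon_k,s_k]$, equals $\beta\varepsilon_k$ on $[2\varepsilon_k,s_k/2]$, and is affine on the two remaining intervals. Then $|b_k'|\le\beta$. For $y=(y_0,y_1,y_2,y_3,\zeta)\in\mathbb R^4\times\mathbb C=\mathbb R^6$, define $p:[0,1)\to\mathbb R^6$ by
$$\langle p(1-s),y\rangle=\sum_{i=1}^3\frac{y_i-y_0Y_i(s)}{a_i(s)}+\sum_lb_l(s)\Big(y_0-\frac{\operatorname{Re}(e^{\mathbf i\omega_ls}\zeta)}{A_l}\Big).\tag{12}$$
Call $t\in[0,1)$ *regular* if $1-t$ is not a corner of any $b_l$.

**Lemma 5.2** With $p(1)=0$, the function $p$ is absolutely continuous on $[0,1]$. It is smooth on $[0,3/4]$.

*Proof.* Each $1/a_i$ is smooth and monotone on $(0,1]$, and tends to zero at $0$. The function $Y_i(s)/a_i(s)=\int_s^1a_i(\tau)/a_i(s)\,d\tau$ tends to zero by dominated convergence. Its derivative is at least $-1$, so it too is absolutely continuous.

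The coefficient of $y_0$ in the $l$-th term of the second sum has variation $2\beta\varepsilon_l$. The coefficient of $\zeta$ has variation at most
$$\frac{2\beta\varepsilon_l+\beta\varepsilon_l\omega_ls_l}{A_l}\le\frac{s_l}{A_l}\le2^{-l}.$$
Hence this sum converges in $W^{1,1}$. It vanishes at $s=0$ and for $s\ge1/20$. □

For regular $t=1-s$, and for $y,\dot y\in\mathbb R^6$ with $y_0=1$ and $\dot y_0=0$, differentiation of (12) gives
$$\langle p'(t),y\rangle+\langle p(t),\dot y\rangle=g_1+g_2+g_3+\sum_lh_l,\tag{13}$$
where
$$g_i=\frac{\dot y_i-a_i(s)-\kappa_i(s)(y_i-Y_i(s))}{a_i(s)},$$
$$h_l=-b_l'(s)\Big(1-\frac{\operatorname{Re}(e^{\mathbf i\omega_ls}\zeta)}{A_l}\Big)-\frac{b_l(s)}{A_l}\operatorname{Re}\big(e^{\mathbf i\omega_ls}(\dot\zeta-\mathbf i\omega_l\zeta)\big).$$
The term $h_l$ vanishes unless $\varepsilon_l<s<s_l$, and
$$|h_l|\le\beta\Big(1+\frac{2|\zeta|+\varepsilon_l|\dot\zeta|}{A_l}\Big).\tag{14}$$

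We now define the discrete trajectories. Fix $k$, and write $\delta,N,\varepsilon,\omega$ for $\delta_k,N_k,\varepsilon_k,\omega_k$. For $0\le j\le N$ put
$$\tau_j=(N+1-j)\delta,\qquad \sigma_j=\tau_j-\gamma\operatorname{meas}\big([0,\tau_j]\cap[1.4\varepsilon,1.6\varepsilon]\big),$$
$$u_j=2A_k\chi_k(\sigma_j)(1+\mathbf i\omega\delta)^{j-N-1},\qquad \zeta_j=u_j+\sum_{l<k}Z_l(\sigma_j),$$
$$y(j)=\big(1,\ Y_1(\sigma_j),\ Y_2(\tau_j),\ Y_3(\tau_j),\ \zeta_j\big).$$

**Proposition 5.1** For all regular $t$ and all $0\le j<N$,
$$\langle p'(t),y(j)\rangle+\langle p(t),\Delta y(j)\rangle\ge-e_k|p(t)|.$$

*Proof.* Call step $j$ *slow* if $[\tau_{j+1},\tau_j]$ meets $(1.4\varepsilon,1.6\varepsilon)$. For a slow step, $\sigma_j\in[1.4\varepsilon,1.7\varepsilon]$ and $(1-\gamma)\delta\le\sigma_j-\sigma_{j+1}\le\delta$. For every other step, $\sigma_j-\sigma_{j+1}=\delta$.

Put $\dot\zeta_j=\Delta u_j-\sum_{l<k}Z_l'(\sigma_j)$. The functions $Z_l$ with $l<k$ vanish near the slow steps, so Taylor's formula gives $|\Delta\zeta_j-\dot\zeta_j|\le e_k$. It therefore suffices to show that (13) is nonnegative when $y=y(j)$ and $\dot y$ is $\Delta y(j)$ with its last component replaced by $\dot\zeta_j$.

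If the term with index $\nu\le k$ contributes to $(\zeta_j,\dot\zeta_j)$, then $\tau_j\in I_\nu$. So at most one index contributes, and for it
$$|\zeta_j|\le2A_\nu,\qquad|\dot\zeta_j|\le2A_\nu(9/\varepsilon_\nu+\omega_\nu)\le20A_\nu/\varepsilon_\nu.\tag{15}$$

Write $G_1=G_1(s,\sigma_j)$, and $G_i=G_i(s,\tau_j)$ for $i=2,3$. Since the $a_i$ decrease, $g_2\ge G_2\ge0$ and $g_3\ge G_3\ge0$. Likewise $g_1\ge G_1$ unless the step is slow, and in all cases
$$g_1\ge G_1-\gamma\sqrt{s/\sigma_j}\ge(1-\gamma)G_1-2\gamma.\tag{16}$$

If $\varepsilon<s<s_k$ and $s/2<\sigma_j<2s$, then $\chi_k(\sigma_j)=\chi_k(\sigma_{j+1})=1$. Hence $\zeta_j=u_j$, $\dot\zeta_j=\mathbf i\omega u_j$, and
$$h_k=-b_k'(s)\big(1-\operatorname{Re}(e^{\mathbf i\omega s}u_j)/A_k\big).\tag{17}$$

*Case 1: $\varepsilon<s<2\varepsilon$ and $s/2<\sigma_j<2s$.* Here $\tau_j\le5\varepsilon$, so
$$\big|e^{\mathbf i\omega s}(1+\mathbf i\omega\delta)^{j-N-1}-1\big|\le\omega(s+\tau_j)\le0.35 .$$
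By (17), $h_k\ge0.3\beta>2\gamma$. Together with (16), this settles the case.

Outside Case 1 we have $g_1\ge G_1/2$. Indeed, a slow step then forces $s\notin(\varepsilon,2\varepsilon)$, so that $G_1\ge G_1(2,1.7)>0.006$, and (16) applies. We may also assume that $\varepsilon_l<s<s_l$ for some $l$, which is unique, since otherwise all $h_l$ vanish.

*Case 2: $\sigma_j\notin(s/2,2s)$.* Here $g_1\ge G_1(2,1)/2>0.06$. By (14), (15) and Lemma 5.1(iii),
$$|h_l|\le\begin{cases}25\beta,&\text{if $\nu=l$ or no index contributes},\\ \beta+24\beta A_\nu/(A_l\varepsilon_\nu)\le\beta+G_2,&\text{if }\nu>l,\\ \beta+24\beta A_\nu/A_l\le\beta+G_3,&\text{if }\nu<l.\end{cases}$$
Each bound is less than $g_1+g_2+g_3$.

In the remaining cases $s/2<\sigma_j<2s$. As $\sigma_j\ge\delta>2s_{k+1}$, we have $l\le k$.

*Case 3: $l<k$.* Now $\zeta_j=A_le^{-\mathbf i\omega_l\sigma_j}$ and $\dot\zeta_j=\mathbf i\omega_l\zeta_j$, so
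$$h_l=-b_l'(s)\big(1-\cos\omega_l(s-\sigma_j)\big).$$
This is nonnegative unless $s<2\varepsilon_l$. For such $s$,
$$h_l\ge-\frac{\beta(s-\sigma_j)^2}{800\,\varepsilon_l^2},\qquad G_1=\frac{(s-\sigma_j)^2}{\sqrt{s\sigma_j}\,(\sqrt s+\sqrt{\sigma_j})^2}\ge\frac{(s-\sigma_j)^2}{36\,\varepsilon_l^2}.$$
Therefore $g_1+h_l\ge0$.

*Case 4: $l=k$ and $s>2\varepsilon$.* By (17), $h_k=0$ for $s<s_k/2$. For $s>s_k/2$ we have $b_k'(s)<0$ and $\tau_j>s_k/4$. Since $\omega\delta\le1$ and $\omega^2\delta s_k\ge16$,
$$|u_j|=2A_k(1+\omega^2\delta^2)^{-\tau_j/(2\delta)}\le2A_ke^{-\omega^2\delta\tau_j/4}\le2A_k/e<A_k .$$
Hence $h_k\ge0$. □

**Theorem 5.1** Let $1\le d\le r$, and let $\eta(\delta)>0$ tend to zero as $\delta\to0$. There is a convex problem (PC) with $n=7$, four inequalities, and $f(x,t)=\langle c(t),x\rangle$, $c\in C^\infty$, which satisfies $H_1$ and $H_2(d)$, has a $C^\infty$ optimal arc, and for which
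$$\limsup_{\delta\to0}\ \frac{V-V_\delta}{\eta(\delta)\,\delta^{(d+1)/(2d+1)}}=+\infty .$$

*Proof.* Put $\mu=1+|p|+|p'|$, which is integrable by Lemma 5.2. Write $z^{r-1}=(y,m)$ and $z^r=(\dot y,\dot m)$ in $\mathbb R^6\times\mathbb R$. Define
$$W_1=\sup_{t\text{ regular}}\frac{-\langle p'(t),y\rangle-\langle p(t),\dot y\rangle}{\mu(t)}-m,$$
$$W_2=-m,\qquad W_3=\dot m,\qquad W_4=\max_{i\le r-d}|z^i|-R_0 .$$
These functions are finite, convex and independent of time, and
$$W_1\le\max(|y|,|\dot y|)-m.\tag{18}$$
The initial data are $\upsilon_i=0$ for $i<r-1$ and $\upsilon_{r-1}=(0,m_0)$. The constant $m_0\ge1$, and after it $R_0$, will be taken large. Choose a smooth $\varphi\ge0$, supported in $[1/2,5/8]$, with $\int\varphi=1$, and put
$$c=(-1)^{r-1}\frac{d^{r-1}}{dt^{r-1}}\Big[\varphi\cdot\big(-p,\ \|\mu\|_{L^1}\big)\Big].$$
Condition $H_2(d)$ holds because of $W_4$. Condition $H_1$ holds for the arc with $y=0$ and $m=m_0(1-t/2)$.

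Fix two smooth functions $\psi_1,\psi_2$. The first satisfies $\psi_1(0)=0$ and $\psi_1=1$ on $[1/8,1]$. The second is nonincreasing, with $\psi_2=1$ on $[0,1/4]$ and $\psi_2=0$ on $[3/8,1]$.

*The continuous value.* Along a feasible arc, $m$ is nonnegative and nonincreasing, and $\frac d{dt}\langle p,y\rangle\ge-\mu m$ a.e. Since $p(1)=0$, it follows that $\langle p(t),y(t)\rangle\le\|\mu\|_{L^1}m(t)$. Integration by parts gives
$$J[x]=\int_0^1\varphi\,\big(\|\mu\|_{L^1}m-\langle p,y\rangle\big)\,dt\ge0 .$$
Equality holds for the smooth feasible arc with $y=0$ and $m=m_0\psi_2$. Thus $V=0$.

*Discrete feasibility.* For $\delta=\delta_k$, define $x$ by the initial conditions and
$$\Delta^{r-1}x_j=\big(\psi_1(j\delta)\,y(j),\ \ e_k+(m_0-e_k)\psi_2(j\delta)\big).$$
The inequalities $W_2\le0$ and $W_3\le0$ are clear. For $j\delta\ge1/8$, Proposition 5.1 gives $W_1\le0$. For $j\delta\le1/4$ we have $\zeta_j=0$, and the sequence $\psi_1(j\delta)y(j)$ and its first difference are bounded independently of $k$. By (18), a large $m_0$ gives $W_1\le0$ there as well.

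For $W_4$, note that $a_1,a_3\le\sigma^{-1/2}$ and $|\zeta_j|\le2$. So all components of $\Delta^{r-1}x$ except the $y_2$-component are bounded independently of $k$, and so are their iterated sums. For the remaining component,
$$\delta\sum_{j=0}^{N-1}\tau_{j+1}^{d-1}\,|\Delta y_2(j)|\le\int_0^2\tau^{d-1}a_2(\tau)\,d\tau<\infty,$$
and the factor $\psi_1$ changes this sum by a bounded amount. The weights in (1) are at most $\delta\tau_{j+1}^{d-1}$. Hence this component of $\Delta^{r-d}x$, and of all lower differences, is bounded too. One large $R_0$ therefore gives $W_4\le0$ for all $k$.

*The discrete value.* Let $j\delta\in[1/2,5/8]$ and $s=1-j\delta$. Then $\tau_j=s+\delta$ and $\sigma_j=s+\delta-\gamma\varepsilon_k/5$. Convexity of $Y_i$ gives $(Y_i(\sigma)-Y_i(s))/a_i(s)\ge s-\sigma$. By (12),
$$\langle p(j\delta),y(j)\rangle\ge\gamma\varepsilon_k/5-3\delta .$$
Since $|x_j|\le R_0$ for $j\le N-r$, summation by parts and Lemma 5.1 give
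$$J_\delta[x]=\delta\sum_j\varphi(j\delta)\big(\|\mu\|_{L^1}e_k-\langle p(j\delta),y(j)\rangle\big)+O(\delta)\le-\gamma\varepsilon_k/5+o(\varepsilon_k).$$
For large $k$ we conclude that
$$V-V_{\delta_k}\ge\frac{\gamma\varepsilon_k}{10}\ge\frac{\gamma k}{10}\,\eta(\delta_k)\,\delta_k^\alpha .\qquad\square$$

**Example 5.1** Three elementary problems with $r=2$ and $n=1$ show why the restrictions in Theorem 4.1 are imposed.

(a) *A terminal cost cannot be allowed when $d=2$.* Take $|x|\le1$, zero initial data, $f=0$ and $q(x)=x$. Then $V=-1$. The scheme of [9] evaluates $q$ at $x_{N-1}$, which is unconstrained, so its value is $-\infty$.

(b) *The bound on the state cannot be dropped.* Take $(x')^2-1-x''\le0$, zero initial data and $f=-x$. The arc $\bar x=0$ satisfies $H_1$. Comparison with the Riccati equation gives $x'(t)\le\coth(1-t)$, so $V\ge-\int_0^1s\coth s\,ds$. In (PDA), $\Delta x_1$ can be taken arbitrarily large and the trajectory continued with equality. Hence $V_\delta=-\infty$ for $N\ge4$.

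(c) *Condition $H_1$ cannot be dropped* (compare [11, Example 5]). Take $|x''+x|\le0$, $x^2+(x')^2\le1$, $x(0)=1$ and $x'(0)=0$. The arc $\cos t$ is feasible. In (PDA), $x_1=1$ and $\Delta x_1=-\delta$, so there is no feasible trajectory for $N\ge3$.

## 6. Conclusion

For convex autonomous inequalities with a strictly feasible arc, bounded state and a convex, locally Lipschitz running cost, the optimal values of the discrete-approximation problems of [9] converge without any growth condition on the derivatives. In the second order case the order is $3/5$, and it becomes $2/3$ when the velocity is bounded. In general it is $(d+1)/(2d+1)$, where $d$ counts the highest derivatives that may be unbounded. None of these estimates can be improved over the whole class by a prescribed factor tending to zero. The examples have seven state variables and a nonpolyhedral constraint, and their error is large along a sequence of steps. The sharp order for scalar problems and for polyhedral constraints is not determined here.

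## References

[1] R. Baier, I. A. Chahma, F. Lempio, Stability and convergence of Euler's method for state-constrained differential inclusions, *SIAM J. Optim.* 18 (2007), 1004–1026.

[2] J. F. Bonnans, A. Festa, Error estimates for the Euler discretization of an optimal control problem with first-order state constraints, *SIAM J. Numer. Anal.* 55 (2017), 445–471.

[3] P. R. Chernoff, Note on product formulas for operator semigroups, *J. Funct. Anal.* 2 (1968), 238–242.

[4] A. L. Dontchev, E. M. Farkhi, Error estimates for discretized differential inclusions, *Computing* 41 (1989), 349–358.

[5] A. L. Dontchev, W. W. Hager, The Euler approximation in state constrained optimal control, *Math. Comp.* 70 (2001), 173–203.

[6] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

[7] T. Kailath, *Linear Systems*, Prentice-Hall, 1980.

[8] J. Latz, The random timestep Euler method and its continuous dynamics, arXiv:2408.01409.

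[9] E. N. Mahmudov, S. Demir Saglam, Optimization of system of nonlinear second order differential inequalities, arXiv:2009.07512.

[10] C. Meyer, Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints, WIAS Preprint 1159, Berlin, 2006.

[11] J. Rieger, The Euler scheme for state constrained ordinary differential inclusions, arXiv:1506.01912.
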